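# Negative Coupling Determines the Message Complexity of Convex Distributed Coordinate Descent up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a $C^2$ function whose variables are split among $n$ clients, and count each exchange with a client as one message. Known bounds scale with the block smoothness constants $L_i$ or with the cross-coupling $M$. We replace both by the *negative coupling* $\nu$, which bounds only the negative eigenvalues of the block off-diagonal Hessian. The smallest constants satisfy $M/(n-1)\le\nu\le M$, and $\nu\le\max_iL_i$ for convex functions.

For convex objectives with initial distance $R$ and $\varepsilon\le\nu R^2$, our method reaches expected error $\varepsilon$ with $O(n\log^{3/2}(n)\,R\sqrt{\nu/\varepsilon})$ messages. The diagonal Hessian blocks may be unbounded. We also give bounds in terms of $\nu$ for strongly convex objectives and for nonconvex objectives that are convex in each block.

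For small $\varepsilon$ and large dimension, we prove that every randomized method needs $\Omega(nR\sqrt{\nu/\varepsilon})$ messages and $\Omega(R\sqrt{n\nu/\varepsilon})$ rounds on the convex class, even with unlimited local computation. With exact local solves, a parallel version of our method attains both bounds simultaneously up to a factor $n^{o(1)}$.

## 1 Introduction

Randomized coordinate descent is attractive because its cost depends on the smoothness of individual blocks, which can be far below that of the whole objective (Nesterov, 2012). Its accelerated versions minimize a convex function with $O(R\sum_i\sqrt{L_i/\varepsilon})$ partial gradients (Allen-Zhu et al., 2016; Nesterov & Stich, 2017). When the blocks belong to different clients, as in vertical federated learning (Liu et al., 2022), each of these gradients costs a message. It is then worth letting a client do more work before it replies.

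Anonymous (2026) quantified this benefit through a cross-coupling constant $M$. Their Proximal-Point Coordinate Descent Scheme (PiCS) has an accelerated version, A-PiCS, that needs $O(R\sqrt{M/\varepsilon})$ rounds however large the $L_i$ are. They also proved a matching lower bound on rounds for linear-span methods.

A PiCS round involves every client, so the total traffic is of order $nR\sqrt{M/\varepsilon}$. If the clients hold strongly correlated features, $M$ can be of order $nL_{\max}$, where $L_{\max}=\max_iL_i$. This bound is then $\sqrt n$ times *worse* than that of coordinate descent without local steps. Conversely, the coordinate descent bound is poor when the blocks are stiff but almost independent.

Which property of the objective determines the traffic that is actually needed? We show that, up to logarithms, it is the lower end of the spectrum of the off-diagonal Hessian. Raising $M$ while keeping this lower end fixed costs rounds, but essentially no messages.

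The difficulty is that a diagonal Hessian block may vary without bound as the other blocks move. The objective then cannot be split into a block-smooth part and a separable part, which composite coordinate methods require.

**Contributions.** **A one-sided coupling measure (Section 3).** We define $\nu$ and prove that, for convex functions, single-block moves collectively recover the progress of any joint move, up to an error of order $\nu\log n$. **Sampled PiCS (Sections 4 and 5).** We obtain message bounds for nonconvex block-convex, Polyak–Łojasiewicz, convex and strongly convex problems. Up to logarithms, they improve on full participation by $M/\nu$ without acceleration and by $\sqrt{M/\nu}$ with it. The ratio $M/\nu$ can equal $n-1$. **Parallelization (Section 6).** With exact local solves, a recursion on random pilot groups gives almost linear speedup for up to $\sqrt n$ clients per round. **Lower bounds (Section 7).** For convex objectives in high dimension, we bound messages and rounds from below without a span assumption.

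## 2 Setting and Preliminaries

**Setting.** Let $f\in C^2(\mathbb R^d)$ with $f^\star=\inf f>-\infty$. The variable $x=(x_1,\dots,x_n)$ has $n\ge2$ blocks. We use the anchored oracle of Anonymous (2026). In one *message*, the server sends an anchor $x$ to a client $i$. The client makes any number of value and gradient queries to the *slice*
$$w\mapsto f(w,x_{-i})-f(x)$$
and replies. Here $(w,x_{-i})$ is $x$ with block $i$ replaced by $w$. A *round* is a set of messages to distinct clients, all sent before any reply arrives. The server has no other access to $f$. In our methods, a request contains $O(d)$ numbers and a reply contains one block.

**Notation.** Norms are Euclidean or spectral. The matrix $U_i$ embeds block $i$ into $\mathbb R^d$, and $P_{-i}=I-U_iU_i^\top$. We obtain $\operatorname{off}(A)$ from $A$ by setting its diagonal blocks to zero. Subscripts index blocks and superscripts index iterates. We write $\Delta_0=f(x^0)-f^\star$. For convex $f$, we assume a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$.

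The function $f$ is *block-convex* if all its slices are convex. It is *block-smooth* with constants $L_i$ if the slices of client $i$ have $L_i$-Lipschitz gradients. It has *cross-coupling* $M$ if, for all $x,h$,
$$\sum_i\|\nabla_if(x+P_{-i}h)-\nabla_if(x)\|^2\le M^2\|h\|^2.\tag{1}$$

## 3 Negative Coupling

**Assumption 3.1.** The function $f$ has *negative coupling* $\nu>0$, meaning that
$$\operatorname{off}(\nabla^2f(x))\succeq-\nu I\qquad\text{for all }x.$$

Our algorithms take $\nu$ as an input. Throughout, we write
$$\bar\nu:=(2+\ln n)\,\nu.$$

**Lemma 3.2.**

(a) Assumption 3.1 and (1) are each preserved by freezing blocks and by adding a block-separable $C^2$ function.

(b) Assumption 3.1 implies $\|\nabla^2_{ij}f\|\le\nu$ for $i\ne j$, and it implies (1) with $M=(n-1)\nu$.

(c) Under (1), one may take $\nu=M$. For convex block-smooth $f$, one may take $\nu=L_{\max}$.

(d) If $f$ is block-convex and satisfies Assumption 3.1, then $\nabla^2f\succeq-\nu I$.

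**Example.** Consider the smoothed squared group norm
$$f(x)=\tfrac12\Big(\sum_i\chi(x_i)\Big)^2,\qquad\chi(w)=\sqrt{\delta^2+\|w\|^2},\quad\delta>0.\tag{2}$$
Any separable convex $C^2$ losses may be added. The off-diagonal blocks are $\nabla\chi(x_i)\nabla\chi(x_j)^\top$, so $\nu=1$ is valid, while the smallest cross-coupling is $n-1$. Diagonal block $i$ contains $\big(\sum_{j\ne i}\chi(x_j)\big)\nabla^2\chi(x_i)$, which is unbounded in $x_{-i}$. Subtracting a separable function therefore never makes (2) block-smooth.

The analysis of PiCS bounds a joint move from above by single-block moves. Our main tool is a bound in the opposite direction.

**Theorem 3.3.** *Let $f$ be convex, have at most $n$ blocks, and satisfy Assumption 3.1. For all $x,h$ and $\tau\in(0,1)$,*
$$\sum_i\big[f(x+\tau U_ih_i)-f(x)\big]\le\tau\big[f(x+h)-f(x)\big]+\frac{\bar\nu}{2(1-\tau)}\|h\|^2.\tag{3}$$

A direct expansion evaluates different Hessian blocks at different points, so it cannot use a semidefinite bound. We instead give the blocks random step lengths and interpolate between independent and equal lengths. Each length keeps its distribution along the way, which cancels the diagonal blocks exactly. The factor $\log n$ in (3) is necessary (Appendix B.3).

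## 4 Sampled Proximal-Point Scheme

Local problems need only be solved approximately. For an $\alpha$-strongly convex local objective $\varphi$ and a starting point $w^0$, we accept any $w$ with
$$\|\nabla\varphi(w)\|\le\tfrac\alpha4\|w-w^0\|.\tag{4}$$

**Lemma 4.1.** *Condition (4) implies $\varphi(w)-\min\varphi\le\frac19(\varphi(w^0)-\min\varphi)$.*

Let $g$ be $\mu$-strongly convex. A *sampled step* from $x$ picks a uniformly random client $i$. This client replaces $x_i$ by a solution of (4) for $\varphi=g(\cdot,x_{-i})$, with $w^0=x_i$ and $\alpha=\mu$. The step costs one message.

**Theorem 4.2.** *If $g$ is $\mu$-strongly convex and satisfies Assumption 3.1, a sampled step gives*
$$\mathbb E\,g(x^+)-g^\star\le\Big(1-\frac1{8n}\min\Big\{1,\frac\mu{8\bar\nu}\Big\}\Big)\big(g(x)-g^\star\big).$$

This covers classical randomized exact block minimization, which has no parameters.

We now apply Theorem 4.2 to proximal subproblems. Let $\mathcal J(x)$ denote one PiCS step on $g$ with coefficient $\Lambda$. That is, every client minimizes $g(w,x_{-i})+\frac\Lambda2\|w-x_i\|^2$ to accuracy (4), with $w^0=x_i$ and $\alpha=\Lambda$, and the server stacks the results.

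> **Algorithm 1.** $\operatorname{Prox}_\lambda(y)$
>
> Put $g=f+\frac\lambda2\|\cdot-y\|^2$ and $\Lambda=n\lambda$.
> 1. Compute $x'=\mathcal J(y)$.
> 2. From $x'$, take $\lceil8n\ln(200n^3)\rceil$ sampled steps on $g$ with $\mu=\lambda/2$. Call the result $x''$.
> 3. Return $z=\mathcal J(x'')$.

One call costs $O(n\log n)$ messages. Step 1 controls the initial gap, and Step 3 turns a small gap into a small gradient. Neither needs smoothness.

**Lemma 4.3.** *Let $f$ be block-convex and satisfy Assumption 3.1, and let $\lambda\ge16\bar\nu$. Then*
$$\mathbb E\langle\nabla f(z),y-z\rangle\ge\frac1{2\lambda}\mathbb E\|\nabla f(z)\|^2+\frac{4\lambda}9\,\mathbb E\|z-y\|^2.\tag{5}$$
*This remains true if Step 2 is replaced by any routine that reduces the expected gap of $g$ by the factor $200n^3$.*

*Sampled PiCS* is the iteration $x^{t+1}=\operatorname{Prox}_\lambda(x^t)$ with $\lambda=16\bar\nu$.

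**Theorem 4.4.** *Let $f$ be block-convex and satisfy Assumption 3.1.*

(a) **Gradient norm.** *Sampled PiCS satisfies $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2\le2\lambda\Delta_0/T$. A uniformly chosen iterate therefore has $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ after $O\big(n\log n\,(1+\bar\nu\Delta_0/\varepsilon^2)\big)$ messages.*

(b) **PL condition.** *If also $\frac12\|\nabla f\|^2\ge\mu(f-f^\star)$, then $\mathbb Ef(x^T)-f^\star\le(1+\mu/\lambda)^{-T}\Delta_0$. Each halving of this bound costs $O\big(n\log n\,(1+\bar\nu/\mu)\big)$ messages.*

## 5 Accelerated Sampled PiCS

Inequality (5) is the condition needed for accelerated proximal-point methods, here in expectation.

> **Algorithm 2.** Accelerated Sampled PiCS
>
> Set $v^0=x^0$, $a_t=t/(2\lambda)$ and $A_t=t(t+1)/(4\lambda)$. For $t=1,\dots,T$:
> 1. Set $y^t=(A_{t-1}x^{t-1}+a_tv^{t-1})/A_t$.
> 2. Set $x^t=\operatorname{Prox}_\lambda(y^t)$.
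> 3. Collect $\nabla f(x^t)$ and set $v^t=v^{t-1}-a_t\nabla f(x^t)$.

**Theorem 5.1.** *Let $f$ be convex and satisfy Assumption 3.1. For $\lambda\ge16\bar\nu$,*
$$\mathbb Ef(x^T)-f^\star\le2\lambda R^2/T^2.$$
*With $\lambda=16\bar\nu$ and $\varepsilon\le\nu R^2$, expected error $\varepsilon$ is reached with*
$$O\Big(n\log^{3/2}(n)\,R\sqrt{\nu/\varepsilon}\Big)$$
*messages. If $f$ is $\mu$-strongly convex, restarting halves the expected gap every $O\big(n\log n\sqrt{1+\bar\nu/\mu}\big)$ messages.*

## 6 Parallel Sampled PiCS

Step 2 of Algorithm 1 is sequential. Running its steps simultaneously can fail, because positively coupled clients all correct the same error. We instead let a small random *pilot group* solve its joint problem. All clients then respond to the resulting anchor, but their responses update only an auxiliary point $v$. The pilot problem has fewer blocks and more strong convexity, so we can solve it recursively.

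Let $M\ge\nu$ satisfy (1). The choice $M=(n-1)\nu$ is always available. Set
$$\kappa=\min\{\sqrt n,M/\nu\},\qquad J=\Big\lceil\sqrt{\ln n/\ln\ln(n+16)}\Big\rceil,\qquad N=\lceil\kappa^{1/J}\rceil,$$
$$r=\lceil\log_2(144N^2(n+N))\rceil,\qquad\lambda=64\sqrt N\,\bar\nu,\qquad\mu_j=N^j\lambda/2.$$

> **Algorithm 3.** $\operatorname{Pilot}_j(g,z)$, for a $\mu_j$-strongly convex $g$ with $m$ blocks
>
> If $m=0$, return $z$. If $j=J$, let every client minimize $g(\cdot,z_{-i})$ and return the stacked minimizers.
>
> Otherwise set $v=z$, $\beta=N\mu_j$ and $K=\lceil m/N\rceil$, and repeat $24N$ times:
> 1. Draw independent uniform clients $i_1,\dots,i_K$ and an independent uniform $k\in\{0,\dots,K-1\}$. Put $S_l=\{i_1,\dots,i_l\}$.
> 2. For a set $S$, define $G_S(x)=g(x)+\frac\beta2\sum_{i\in S}\|x_i-v_i\|^2$, with the blocks outside $S$ frozen at $z$.
> 3. Starting from $z$, apply $\operatorname{Pilot}_{j+1}$ to $G_{S_k}$, $r$ times in succession, and call the result $x$. Do the same for $G_{S_K}$ and call the result $z^+$.
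> 4. In one round, every client computes $w_i=\arg\min_w\{g(w,x_{-i})+\frac\beta2\|w-v_i\|^2\}$.
> 5. Record $x$. Set $z\leftarrow z^+$ and $v\leftarrow(v+w)/2$.
>
> Return the average of the recorded points.

Every local objective here is a slice of $f$ plus an isotropic quadratic known to the server. The algorithm therefore fits the model of Section 2.

**Theorem 6.1.** *Let $f$ be convex and satisfy Assumption 3.1 and (1), with $M\ge\nu$. Assume that the local problems in Algorithm 3 are solved exactly. Run Algorithm 2 with the above $\lambda$, replacing Step 2 of Algorithm 1 by $\lceil\log_2(200n^3)\rceil$ successive calls to $\operatorname{Pilot}_0$. For $\varepsilon\le\nu R^2$, expected error $\varepsilon$ is reached with at most*
$$\Gamma_n\,nR\sqrt{\nu/\varepsilon}\ \text{ messages}\quad\text{and}\quad\Gamma_n\min\{\sqrt n,M/\nu\}\,R\sqrt{\nu/\varepsilon}\ \text{ rounds},$$
*where $\Gamma_n=\exp\big(O(\sqrt{\ln n\,\ln\ln(n+16)})\big)=n^{o(1)}$.*

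## 7 Communication Lower Bounds

Let $\mathcal F_p(\nu,M,R)$ consist of the convex $C^2$ functions on $(\mathbb R^p)^n$ that satisfy Assumption 3.1 and (1) and have a minimizer of norm at most $R$. A method may now be any measurable randomized procedure. It may choose clients and anchors adaptively, and each reply may reveal the entire slice.

**Theorem 7.1.** *Let $\nu\le M\le(n-1)\nu$, and let $Q\ge0$ and $T\ge1$ be integers. The following hold for all sufficiently large $p$.*

(a) *For every method using at most $Q$ messages, some $f\in\mathcal F_p(\nu,M,R)$ makes its output $\hat x$ satisfy*
$$\mathbb Ef(\hat x)-f^\star\ge\frac{\nu R^2}{1024\,(1+6Q/n)^2}.$$

(b) *For every method using at most $T$ rounds, some $f\in\mathcal F_p(\nu,M,R)$ gives*
$$\mathbb Ef(\hat x)-f^\star\ge\frac{MR^2}{700\,T^2}.$$

**Corollary 7.2.** *Let $\varepsilon\le\nu R^2/4096$, and take the worst case over $p$.*

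(a) *For every $M\in[\nu,(n-1)\nu]$, the optimal number of messages for expected error $\varepsilon$ on $\mathcal F_p(\nu,M,R)$ is $nR\sqrt{\nu/\varepsilon}$, up to a factor $O(\log^{3/2}n)$.*

(b) *Let $M=(n-1)\nu$, so that (1) imposes no extra restriction. Allow exact local solves and at most $B\in\{1,\dots,n\}$ clients per round. Up to a factor $O(\Gamma_n)$, the optimal number of rounds is*
$$\max\{n/B,\sqrt n\}\,R\sqrt{\nu/\varepsilon}.$$

On this class, about $\sqrt n$ clients per round are thus almost as fast in the worst case as full participation. Theorem 7.1(b) also extends the round lower bound of Anonymous (2026) from linear-span methods to all randomized methods.

## 8 Local Solvers and Complexity Analysis

Smoothness is needed only to bound local work. We use the following result of Lan et al. (2023, Theorem 2.1). Let $\varphi$ be convex and $L$-smooth with a minimizer, and let $0<\delta\le L$. Their method finds $w$ with $\|\nabla\varphi(w)\|\le\delta\operatorname{dist}(w^0,\arg\min\varphi)$ using $O(\sqrt{L/\delta})$ gradients. Its schedule depends only on $L$ and $\delta$.

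**Proposition 8.1.** *In Theorem 5.1, let $\lambda=16\bar\nu$ and $\varepsilon\le\nu R^2$, and suppose also that $f$ is block-smooth. With this local solver, client $i$ evaluates $O\big(\log(n)\,R\sqrt{(L_i+\bar\nu)/\varepsilon}\big)$ partial gradients in expectation.*

The corresponding bound for A-PiCS has $L_i+M$ under the square root. Up to logarithms, the saving in messages therefore requires no additional local work.

## 9 Comparison to Baseline Methods

**Table 1.** Convex objectives and small $\varepsilon$. Entries are multiples of $R/\sqrt\varepsilon$, with absolute constants omitted.

| Method | Messages | Rounds |
|---|---|---|
| Accelerated coordinate descent (block-smooth $f$) | $\sum_i\sqrt{L_i}$ | $\sum_i\sqrt{L_i}$ |
| A-PiCS (Anonymous, 2026) | $n\sqrt M$ | $\sqrt M$ |
| Theorem 5.1 | $n\sqrt\nu\log^{3/2}n$ | $n\sqrt\nu\log^{3/2}n$ |
| Theorem 6.1 (exact local solves) | $\Gamma_nn\sqrt\nu$ | $\Gamma_n\min\{\sqrt n,M/\nu\}\sqrt\nu$ |
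| Lower bound on $\mathcal F_p(\nu,M,R)$, large $p$ | $n\sqrt\nu$ | $\sqrt M$ |

By Lemma 3.2, we may take $\nu\le\min\{M,L_{\max}\}$. Up to logarithms, Theorem 5.1 is then at least as good in messages as both $n\sqrt M$ and $n\sqrt{L_{\max}}$. On example (2), it gains a factor of order $\sqrt n/\log^{3/2}n$ over the first, while the second is infinite.

The baselines retain advantages in some regimes. A-PiCS has the better bound on rounds, and it also saves logarithmic factors in messages when $M\asymp\nu$. For very unequal $L_i$, the sum $\sum_i\sqrt{L_i}$ can be smaller than $n\sqrt\nu$.

## 10 Conclusion

For convex $C^2$ objectives in high dimension, negative coupling determines the worst-case number of messages up to logarithms in $n$. With exact local solves, one method is almost optimal in both messages and rounds on the class defined by $\nu$.

We do not know whether the logarithms in Theorem 5.1 are needed. For $\nu\ll M\ll n\nu$, we determine each resource separately but do not show that both optima are attainable together. We prove no lower bounds for the nonconvex, PL or strongly convex rates. The constants in Algorithm 3 are large, and we report no experiments.

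## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

Anonymous. Communication-efficient distributed coordinate-descent methods. Submission to ICLR 2027, 2026.

Z. Chen, L. Luo, and Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

J. Diakonikolas and L. Orecchia. Alternating randomized block coordinate descent. *ICML*, 2018.

O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optimization*, 2015.

R. Hannah, F. Feng, and W. Yin. A2BCD: An asynchronous accelerated block coordinate descent algorithm with optimal complexity. arXiv:1803.05578, 2018.

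F. Hanzely and P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. arXiv:1809.09354, 2018.

J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Mathematics*, 1986.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

Y. Liu, X. Zhang, Y. Kang, L. Li, T. Chen, M. Hong, and Q. Yang. FedBCD: A communication-efficient collaborative learning framework for distributed features. *IEEE Trans. Signal Processing*, 2022.

R. Luo, A. Rodomanov, and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optimization*, 2013.

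Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optimization*, 2012.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

Y. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optimization*, 2017.

P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 2014.

S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss–Seidel. *ICML*, 2017.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Related Work

**Bounds that omit block smoothness.** The closest work is Anonymous (2026), from which we take the oracle model, condition (1), the step $\mathcal J$ and the form of (4). Luo et al. (2026) prove coupling-dependent round bounds for saddle problems. Composite coordinate methods allow a separable nonsmooth term but need the remainder to be block-smooth (Richtárik & Takáč, 2014; Fercoq & Richtárik, 2015). Diakonikolas & Orecchia (2018) remove the dependence on one block.

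For a quadratic with Hessian $A\succeq\mu I$ and block diagonal $D$, randomized Gauss–Seidel is governed by $\lambda_{\min}(D^{-1}A)$; see Tu et al. (2017). This eigenvalue is at least $\mu/(\mu+\nu)$. The quadratic case of Theorem 4.2 is thus known, without the logarithm. Theorem 3.3 is what allows general convex functions.

**Parallel methods and lower bounds.** With uniform batches of size $B$, the bound of Hanzely & Richtárik (2018) gives only a $\sqrt B$ speedup when the global smoothness is of order $nL_{\max}$. Linear speedup up to $\sqrt n$ is known for smooth finite sums (Allen-Zhu, 2018). Chen et al. (2016) and Hannah et al. (2018) prove lower bounds for restricted families of feature-partitioned and coordinate methods.

**Borrowed techniques.** The proof of Theorem 3.3 uses the classical Slepian–Kahane interpolation (Kahane, 1986). Algorithm 2 follows Monteiro & Svaiter (2013) and A-PiCS. Placing a randomized solver inside such a loop is the idea of Catalyst (Lin et al., 2015). Adding one client to a random pilot group resembles the sampling argument of Clarkson (1995). Our hard instance combines Nesterov's (2018) chain, the consensus term in the hard instance of Anonymous (2026), and the random rotations and flat regions of Woodworth & Srebro (2016).

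## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

(a) Separable terms cancel in both conditions. Freezing blocks restricts the test vectors and drops nonnegative terms from (1).

(b) Test Assumption 3.1 on $U_ia-U_jb$ with unit vectors $a,b$. This gives $a^\top\nabla^2_{ij}f\,b\le\nu$. Hence
$$\|\nabla_if(x+P_{-i}h)-\nabla_if(x)\|\le\nu\sum_{j\ne i}\|h_j\|.$$
Now use $\|\mathbf 1\mathbf 1^\top-I\|=n-1$.

(c) Replace $h$ by $th$ in (1), divide by $t^2$ and let $t\to0$. This gives $\|\operatorname{off}(\nabla^2f)\|\le M$. For the second claim, write $\nabla^2f=D+\operatorname{off}(\nabla^2f)$ and use $\nabla^2f\succeq0$ and $D\preceq L_{\max}I$.

(d) In the same decomposition, $D\succeq0$. ∎

### B.2 Proof of Theorem 3.3

By adding dummy blocks, we may assume there are exactly $n$. For $t\in[0,1]^n$, put
$$F(t)=f\Big(x+\sum_it_iU_ih_i\Big)-f(x).$$
Let $Z,Z_1,\dots,Z_n$ be independent standard Gaussians.

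**Step 1: independent versus equal step lengths.** Let $\varphi:\mathbb R\to[0,1]$ be smooth with bounded first and second derivatives. Define
$$G(z)=F(\varphi(z_1),\dots,\varphi(z_n)),\qquad Z_i^s=\sqrt s\,Z+\sqrt{1-s}\,Z_i.$$
The function $G$ has bounded derivatives up to order two. The covariance of $Z^s$ has derivative $\mathbf 1\mathbf 1^\top-I$ in $s$. Gaussian integration by parts gives, for $0<s<1$,
$$\frac d{ds}\mathbb EG(Z^s)=\frac12\sum_{i\ne j}\mathbb E\,\partial_{ij}G(Z^s)=\frac12\mathbb E\langle\operatorname{off}(\nabla^2f(X^s))W,W\rangle.$$
Here $X^s=x+\sum_i\varphi(Z_i^s)U_ih_i$ and $W_i=\varphi'(Z_i^s)h_i$. Each $Z_i^s$ is standard Gaussian, so the derivative is at least $-\frac\nu2\mathbb E[\varphi'(Z)^2]\|h\|^2$.

Integrate over $s$, and use the convexity bound $F(t\mathbf 1)\le tF(\mathbf 1)$ at $s=1$. We obtain
$$\mathbb EF(\varphi(Z_1),\dots,\varphi(Z_n))\le\mathbb E[\varphi(Z)]F(\mathbf 1)+\frac\nu2\mathbb E[\varphi'(Z)^2]\|h\|^2.\tag{6}$$
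By mollification and dominated convergence, (6) also holds for the ramp defined next.

**Step 2: rare steps.** Put $a=\sqrt{2\ln n}$ and $p=\mathbb P(Z>a)\le1/n$. Take
$$\varphi(z)=\min\{1,\ell(z-a)_+\}.$$
By continuity, we can choose $\ell>0$ so that $\mathbb E[\varphi(Z)\mid Z>a]=\tau$. Then $\mathbb E\varphi(Z)=p\tau$.

Let $q$ be the Gaussian density at $a$ divided by $p$. The conditional density of $Z$ given $Z>a$ is at most $q$. Therefore
$$1-\tau\le\frac q{2\ell},\qquad\mathbb E[\varphi'(Z)^2\mid Z>a]\le\ell q\le\frac{q^2}{2(1-\tau)}.$$
The first two conditional moments of $Z$ are $q$ and $1+aq$. Thus $q^2\le1+aq\le1+(a^2+q^2)/2$, which gives $q^2\le2(1+\ln n)$. Consequently,
$$\mathbb E[\varphi'(Z)^2]\le p\,\frac{1+\ln n}{1-\tau}.\tag{7}$$

**Step 3: rare steps barely interact.** Lemma 3.2(b) gives $|\partial_{ij}F|\le\nu\|h_i\|\|h_j\|$ for $i\ne j$. Hence
$$F(t)-\sum_iF(t_ie_i)=\sum_i\int_0^{t_i}\big[\partial_iF(t_1,\dots,t_{i-1},s,0,\dots,0)-\partial_iF(se_i)\big]ds\ge-\nu\sum_{j<i}t_it_j\|h_i\|\|h_j\|.$$
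Substitute the independent variables $t_i=\varphi(Z_i)$. Since $F(0)=0$, Jensen's inequality conditional on $Z_i>a$ gives $\mathbb EF(t_ie_i)\ge pF(\tau e_i)$. Also $\mathbb E[t_it_j]\le p^2$ for $i\ne j$. Thus
$$\mathbb EF(t)\ge p\sum_iF(\tau e_i)-\frac\nu2np^2\|h\|^2.$$
Combine this with (6) and (7), divide by $p$, and use $np\le1$:
$$\sum_iF(\tau e_i)\le\tau F(\mathbf 1)+\frac\nu2\Big(\frac{1+\ln n}{1-\tau}+1\Big)\|h\|^2.$$
This implies (3). ∎

### B.3 The logarithm in (3) is necessary

Take scalar blocks and $f(x)=\omega(\|x\|^2)$, where $\omega(0)=0$ and $\omega'(s)=1+\frac14\ln\frac{s+n}{s+1}$. The Hessian is $2\omega'I-c\,xx^\top$ with $0\le c\le1/(1+\|x\|^2)$. So $f$ is convex and $\nu=1$ is valid.

For $x=0$, $h=\mathbf 1$ and $\tau=\frac12$, the left side of (3) is $n\,\omega(\frac14)\ge\frac n{16}\ln n$. On the other hand, $\|h\|^2=n$ and
$$f(h)\le n+\tfrac14\int_0^n\ln(2n/s)\,ds\le2n.$$

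## C Proofs for Sections 4 and 5

### C.1 Proof of Lemma 4.1

Let $w^\star$ minimize $\varphi$. Strong convexity and (4) give $\|w-w^\star\|\le\frac14\|w-w^0\|$. Hence $\|w-w^0\|\le\frac43\|w^0-w^\star\|$, and
$$\varphi(w)-\varphi(w^\star)\le\frac{\|\nabla\varphi(w)\|^2}{2\alpha}\le\frac\alpha{18}\|w^0-w^\star\|^2\le\frac19\big(\varphi(w^0)-\varphi(w^\star)\big).\qquad∎$$

### C.2 Proof of Theorem 4.2

Let $u$ minimize $g$. Put $\Delta=g(x)-g^\star$ and $\theta=\min\{1,\mu/(8\bar\nu)\}$. Apply (3) with $\tau=\frac12$ and $h=\theta(u-x)$. Since $\|x-u\|^2\le2\Delta/\mu$,
$$\sum_i\Big[\min_wg(w,x_{-i})-g(x)\Big]\le-\frac\theta2\Delta+\frac{2\bar\nu\theta^2}\mu\Delta\le-\frac\theta4\Delta.$$
By Lemma 4.1, the sampled client achieves at least half of its best decrease. Average over $i$. ∎

### C.3 Proof of Lemma 4.3

By Lemma 3.2, $g$ is $\lambda/2$-strongly convex, has negative coupling $\nu$, and has cross-coupling at most $\Lambda/4$. Let $u$ be its minimizer.

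Consider $x^+=\mathcal J(x)$, and write $d=x^+-x$ and $G=\nabla g(x^+)$. Apply (1) at $x^+$ with $h=-d$ and add the local errors (4). This gives $\|G+\Lambda d\|\le\frac\Lambda2\|d\|$. Squaring yields $\langle G,d\rangle\le-\|G\|^2/(2\Lambda)$. By convexity,
$$0\le g(x^+)-g^\star\le\langle G,x^+-u\rangle\le\|G\|\|x-u\|-\frac{\|G\|^2}{2\Lambda}.$$
Therefore
$$g(x^+)-g^\star\le\frac\Lambda2\|x-u\|^2,\qquad\|\nabla g(x^+)\|\le2\Lambda\|x-u\|.\tag{8}$$

Put $D=\|y-u\|$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. By (8), the gap at $x'$ is at most $n\lambda D^2/2$. Since $\lambda/2\ge8\bar\nu$, Theorem 4.2 shows that Step 2 reduces the expected gap by the factor $200n^3$. This is the only property of Step 2 that we use.

Strong convexity now gives $\|x''-u\|_{L^2}\le D/(10n)$. By (8), $\|\nabla g(z)\|_{L^2}\le\lambda D/5$. It follows that $\|z-u\|_{L^2}\le2D/5$, and so $\|z-y\|_{L^2}\ge3D/5$. Hence
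$$\|\nabla f(z)+\lambda(z-y)\|_{L^2}\le\tfrac\lambda3\|z-y\|_{L^2}.$$
Squaring and rearranging gives (5). ∎

### C.4 Proof of Theorem 4.4

Lemma 3.2(d) gives $f(y)\ge f(z)+\langle\nabla f(z),y-z\rangle-\frac\nu2\|y-z\|^2$. Together with (5), this yields
$$\mathbb Ef(x^t)-\mathbb Ef(x^{t+1})\ge\frac1{2\lambda}\mathbb E\|\nabla f(x^{t+1})\|^2.$$
Summing proves (a). Under the PL condition, the right side is at least $\frac\mu\lambda(\mathbb Ef(x^{t+1})-f^\star)$, which proves (b). ∎

### C.5 Proof of Theorem 5.1

Write $G=\nabla f(x^t)$. Convexity and the updates give
$$\begin{aligned}A_tf(x^t)-A_{t-1}f(x^{t-1})-a_tf^\star&\le A_t\langle G,x^t-y^t\rangle+a_t\langle G,v^{t-1}-x^\star\rangle\\&=A_t\langle G,x^t-y^t\rangle+\tfrac{a_t^2}2\|G\|^2+\tfrac12\|v^{t-1}-x^\star\|^2-\tfrac12\|v^t-x^\star\|^2.\end{aligned}$$
By (5) and $a_t^2\le A_t/\lambda$, the sum of the first two terms in the last line has nonpositive conditional expectation. Telescoping gives $A_T(\mathbb Ef(x^T)-f^\star)\le R^2/2$, which is the claimed rate.

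Each iteration uses $O(n\log n)$ messages, and $\lceil R\sqrt{2\lambda/\varepsilon}\rceil$ iterations suffice. Under strong convexity, $\|x^0-x^\star\|^2\le2\Delta_0/\mu$, so $\lceil\sqrt{8\lambda/\mu}\rceil$ iterations halve the expected gap. ∎

## D Proofs for Section 6

**Lemma D.1.** *Every call to $\operatorname{Pilot}_j$ in Theorem 6.1 reduces the expected gap of its objective by at least half.*

*Proof.* An objective at depth $j$ has at most $\lceil n/N^j\rceil$ blocks and is $\mu_j$-strongly convex. By Lemma 3.2(a), it has negative coupling $\nu$ and cross-coupling $M$. We use backward induction on $j$.

**Base case.** Let $j=J$. Since $N^J\ge\kappa$, Lemma 3.2(b) bounds the cross-coupling by
$$\min\{M,n\nu/N^J\}\le N^J\nu\le\mu_J/4.$$
The output $x^+$ satisfies $\nabla_ig(x_i^+,z_{-i})=0$ for all $i$. By (1), $\|\nabla g(x^+)\|\le\frac{\mu_J}4\|x^+-z\|$. Lemma 4.1 with $\varphi=g$ proves the claim.

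Now let $j<J$ and write $\mu=\mu_j\ge32\sqrt N\bar\nu$. Normalize $\min g=g(u)=0$. Fix the state $(z,v)$ at the start of an iteration, and define
$$\Phi(S)=\min G_S\ge0,\qquad\Psi=\frac mKg(z)+\beta\|v-u\|^2.$$
Note that $\Phi(\emptyset)=g(z)$ and $1\le m/K\le N$.

**Step 1: adding one client.** Let $S=S_k$, and let $e=G_S(x)-\Phi(S)$ be the error of the inner solve. Put
$$V_i(\cdot)=g(\cdot,x_{-i})-g(x),\qquad d=w-v,\qquad q_i=V_i(w_i)+\tfrac\beta2\|d_i\|^2.$$
The point $(w_i,x_{-i})$ is feasible for $G_{S\cup\{i\}}$. Its value there is at most $G_S(x)+q_i$, whether or not $i\in S$. Hence
$$\sum_{i=1}^m\big[\Phi(S\cup\{i\})-\Phi(S)\big]\le me+\sum_iq_i.\tag{9}$$

**Step 2: bounding the responses.** Put $\tau=1-1/(4\sqrt N)\ge3/4$ and $u'=x+\tau(u-x)$. Since $\nabla V_i(w_i)=-\beta d_i$, convexity gives
$$q_i\le V_i(u_i')+\beta\langle d_i,u_i'-v_i\rangle-\tfrac\beta2\|d_i\|^2.$$
Theorem 3.3 gives
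$$\sum_iV_i(u_i')\le-\tau g(x)+2\sqrt N\bar\nu\|x-u\|^2\le-\tfrac34g(x)+\tfrac\mu{16}\|x-u\|^2.$$
Since $u'-u=(1-\tau)(x-u)$, Young's inequality gives
$$\beta\langle d,u'-u\rangle\le\tfrac\beta4\|d\|^2+\tfrac\mu{16}\|x-u\|^2.$$
Strong convexity gives $\frac\mu8\|x-u\|^2\le\frac14g(x)$. With $v^+=v+d/2$, these bounds combine to
$$\sum_iq_i\le-\tfrac12g(x)+\beta\langle d,u-v\rangle-\tfrac\beta4\|d\|^2=-\tfrac12g(x)+\beta\big(\|v-u\|^2-\|v^+-u\|^2\big).\tag{10}$$

**Step 3: averaging over the pilot size.** Telescope along $S_0\subseteq\dots\subseteq S_K$. Each new index is uniform and independent of the earlier ones, and $k$ is uniform. Therefore
$$\mathbb E\Phi(S_K)-g(z)=\frac Km\,\mathbb E\sum_{i=1}^m\big[\Phi(S_k\cup\{i\})-\Phi(S_k)\big].$$
Let $e'=G_{S_K}(z^+)-\Phi(S_K)$, so that $g(z^+)\le\Phi(S_K)+e'$. By (9) and (10), the next potential satisfies
$$\mathbb E\Psi^++\tfrac12\mathbb Eg(x)\le\Psi+m\,\mathbb Ee+N\,\mathbb Ee'.\tag{11}$$

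**Step 4: inner errors.** For every $S$, the initial inner gap is at most
$$G_S(z)\le g(z)+\beta\|z-u\|^2+\beta\|v-u\|^2\le(1+2N)g(z)+\beta\|v-u\|^2\le3N\Psi.$$
By induction, $\mathbb Ee$ and $\mathbb Ee'$ are at most $2^{-r}\cdot3N\Psi$. By the choice of $r$, the right side of (11) is at most $(1+\frac1{48N})\Psi$.

Initially $v=z=z^0$, so $\Psi\le3Ng(z^0)$. Iterating (11) $24N$ times gives, for the recorded points $x^t$,
$$\tfrac12\sum_t\mathbb Eg(x^t)\le\Big(1+\frac1{48N}\Big)^{24N}3Ng(z^0)\le6Ng(z^0).$$
By convexity, their average has expected gap at most $g(z^0)/2$. ∎

**Proof of Theorem 6.1.** By Lemma D.1, the replacement for Step 2 meets the requirement of Lemma 4.3. Thus (5) holds, and the proof of Theorem 5.1 applies. It requires $O(N^{1/4}R\sqrt{\bar\nu/\varepsilon})$ outer iterations. Each consists of three full rounds and $O(\log n)$ calls to $\operatorname{Pilot}_0$.

One call to $\operatorname{Pilot}_0$ produces at most $(48rN)^j$ calls at depth $j$. Each has $24N$ rounds of its own if $j<J$, and one round if $j=J$. Each such round has at most $n/N^j+1$ messages. Summing over $j$, one call costs at most
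$$2(48r)^JN^J\ \text{ rounds}\qquad\text{and}\qquad48N(48r)^J(n+N^J)\ \text{ messages}.$$
Finally, $N^J\le2^J\kappa$, $N\le2n^{1/(2J)}$ and $r=O(\log n)$. By the choice of $J$, both $N$ and $(96r)^J$ are $\exp\big(O(\sqrt{\ln n\,\ln\ln(n+16)})\big)$. ∎

## E Proofs for Section 7

### E.1 Hard instance

Fix a group of $b\ge2$ clients and an integer $T\ge1$, and let $K=2T$. Choose orthonormal $u_1,\dots,u_K\in\mathbb R^p$. Put $u_{K+1}=0$ and $a_k=(u_k-u_{k+1})/2$. Then
$$\sum_ka_k=u_1/2,\qquad\sum_k\langle a_k,w\rangle^2\le\|w\|^2.$$
Let $\sigma$ be a convex $C^2$ function with $\sigma(t)=0$ for $t\le0$ and $\sigma(t)=t-1$ for $t\ge2$. Thus $0\le\sigma'\le1$. With $\rho(w)=\sqrt{1+\|w\|^2}$ and $0<\delta\le1/(4Kb)$, define
$$s_0(w)=\sqrt{K\delta}\,\rho(w),\qquad s_k(w)=\sigma\big(\langle a_k,w\rangle-\delta\rho(w)\big)\quad(1\le k\le K).$$
Writing $\bar x$ for the average of the $b$ blocks, set
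$$F(x)=\frac12\sum_i\|x_i-\bar x\|^2+\sum_{k=0}^K\sum_{i<j}s_k(x_i)s_k(x_j)+2Kb\delta\|x\|^2-\frac{b-1}2\sum_i\langle u_1,x_i\rangle.$$

**Lemma E.1.** *The function $F$ is convex and has negative coupling $2$.*

*Proof.* We first show that, for $\pi\in[0,1]^b$ and $t\in\mathbb R^b$ with mean $\bar t$,
$$\sum_{i\ne j}\pi_i\pi_jt_it_j\ge-\sum_i(t_i-\bar t)^2.\tag{12}$$
The left side is affine in each $\pi_i$, so it suffices to check indicator vectors of sets $P$. The empty set is trivial. Otherwise the left side equals
$$\Big(\sum_Pt_i\Big)^2-\sum_Pt_i^2\ge\frac1{|P|}\Big(\sum_Pt_i\Big)^2-\sum_Pt_i^2=-\min_c\sum_P(t_i-c)^2,$$
which proves (12).

The Hessian form of $F$ in direction $h$ is
$$\sum_i\|h_i-\bar h\|^2+4Kb\delta\|h\|^2+C(h)+\sum_{i\ne j}\sum_{k=0}^Ks_k(x_j)\langle\nabla^2s_k(x_i)h_i,h_i\rangle,$$
where
$$C(h)=\sum_{k=0}^K\sum_{i\ne j}\langle\nabla s_k(x_i),h_i\rangle\langle\nabla s_k(x_j),h_j\rangle.$$
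For $k\ge1$, we have $0\le s_k\le\rho$ and $\nabla^2s_k\succeq-\delta\nabla^2\rho$, with $\nabla^2\rho\succeq0$. The term $k=0$ therefore makes the last sum in the Hessian form nonnegative.

Next, $\|\nabla s_0\|\le\sqrt{K\delta}$. For $k\ge1$, the gradient $\nabla s_k(x_i)$ lies within $\delta$ of $\pi_{ki}a_k$ for some $\pi_{ki}\in[0,1]$. Making these replacements and dropping $k=0$ changes $C(h)$ by at most
$$\big(K(2\delta+\delta^2)+K\delta\big)\Big(\sum_i\|h_i\|\Big)^2\le4Kb\delta\|h\|^2.$$
Applying (12) for each $k\ge1$ gives
$$C(h)\ge-\sum_i\|h_i-\bar h\|^2-4Kb\delta\|h\|^2.$$
Hence $F$ is convex. Its off-diagonal Hessian form is
$$C(h)-\frac1b\sum_{i\ne j}\langle h_i,h_j\rangle\ge C(h)-b\|\bar h\|^2\ge-(1+4Kb\delta)\|h\|^2\ge-2\|h\|^2.\qquad∎$$

**Lemma E.2.** *Let $\delta$ be small enough, depending only on $b$ and $T$. Then $F$ has a minimizer of squared norm at most $128bT^3$. Moreover, if $|\langle u_l,\bar x\rangle|\le\delta\|\bar x\|$ for all $l>T$, then*
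$$F(x)-F^\star\ge b(b-1)T.\tag{13}$$

*Proof.* Put $\phi(t)=\frac12\sigma(t)^2-t$. Its unique minimum is $\phi(2)=-3/2$, and $\phi\ge0$ on $(-\infty,0]$. With $\rho=\rho(z)$,
$$\frac{F(z,\dots,z)}{b(b-1)}=\sum_{k=1}^K\phi\big(\langle a_k,z\rangle-\delta\rho\big)+K\delta\Big(\frac{\rho^2}2-\rho\Big)+\frac{2Kb\delta}{b-1}\|z\|^2.\tag{14}$$
Convexity and permutation symmetry give $F(x)\ge F(\bar x,\dots,\bar x)$. By reflection symmetry, we may also restrict the minimization to $z\in\operatorname{span}(u_1,\dots,u_K)$.

In these coordinates, (14) is a convex function on $\mathbb R^K$ that depends on neither $p$ nor the frame. As $\delta\to0$, it converges locally uniformly to $\sum_k\phi(\langle a_k,z\rangle)$. This limit has minimum $-3T$, attained only at $\langle u_k,z\rangle=4(K+1-k)$, where $\|z\|^2<128T^3$. By convexity, minimizers exist for small $\delta$, and both they and the minimum values converge. This proves the first claim.

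Under the hypothesis on $\bar x$, the terms with $k>T$ in (14) are nonnegative at $z=\bar x$. Since $\rho^2/2-\rho\ge-1/2$, the value of (14) is at least $-\frac32T-T\delta$. For small $\delta$, this exceeds the minimum by at least $T$. ∎

### E.2 One round reveals one direction

**Lemma E.3.** *Let the objective be $F$ on one group plus a function of the other blocks. Draw the frame $(u_k)$ uniformly and independently of everything else. For sufficiently large $p$, with probability at least $3/4$, either the group is contacted in more than $T$ rounds or the output on that group satisfies (13).*

*Proof.* Fix the method's random seed and the function on the other blocks. The slices of clients outside the group do not depend on the frame.

Consider a modified run. In the $t$-th round that contacts the group, where $t\le T$, answer using $F$ with the terms $k\ge t$ deleted. Abort if a $(T+1)$-th such round begins. The $t$-th answers depend only on $u_1,\dots,u_t$. Hence the $t$-th anchors depend only on $u_1,\dots,u_{t-1}$, and any output depends only on $u_1,\dots,u_T$.

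Call this run *good* if $|\langle u_l,w\rangle|\le\delta\|w\|$ in both of the following cases:

- $w$ is one of the group's blocks in an anchor sent to the group in its $t$-th round, with $t\le T$, and $l\ge t$;
- $w$ is the average of the group's output blocks, and $l>T$.

In each case, condition on the earlier frame vectors, which determine $w$. Then $u_l$ is uniform on the unit sphere of a subspace of dimension at least $p-K$. By Markov's inequality, each condition fails with probability at most $1/(\delta^2(p-K))$. There are at most $(Tb^2+1)K$ conditions. For large $p$, the run is therefore good with probability at least $3/4$.

In a good run, $s_k$ vanishes at each of the group's anchor blocks in round $t$, for all $k\ge t$. On a slice, every product $s_k(x_i)s_k(x_j)$ with $i\ne j$ contains a frozen block. So the deleted terms vanish on the entire slice. By induction over rounds, the true and modified runs agree until the method stops or the modified run aborts. Lemma E.2 completes the proof. ∎

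### E.3 Proof of Theorem 7.1

Suppose a function $H$ has negative coupling $2$ and a minimizer of norm at most $R_0$. The rescaled function
$$x\mapsto\frac{\nu R^2}{2R_0^2}H(R_0x/R)$$
has negative coupling $\nu$ and a minimizer of norm at most $R$. Gaps are multiplied by $\nu R^2/(2R_0^2)$. It suffices to bound the error averaged over random frames, since some choice of frames is then at least as bad.

(a) Form $P=\lfloor n/2\rfloor\ge n/3$ pairs of clients, and put $T=\lfloor2Q/P\rfloor+1\le1+6Q/n$. Let $H$ be the sum of $P$ copies of $F$ with $b=2$ and independent frames. We can take $R_0^2=256PT^3$. Each client interacts only with its partner, so the rescaled cross-coupling is at most $\nu\le M$.

At most $P/2$ pairs are contacted in more than $T$ rounds. By Lemma E.3, at least $P/4$ pairs satisfy (13) in expectation, and each contributes a gap of at least $2T$. After rescaling, the expected gap is at least
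$$\frac{PT}2\cdot\frac{\nu R^2}{512PT^3}=\frac{\nu R^2}{1024T^2}.$$

(b) Use one group of size $b=1+\lfloor M/\nu\rfloor\le n$, and let the objective ignore the other blocks. After rescaling, Lemma 3.2(b) gives cross-coupling at most $(b-1)\nu$, which lies in $[M/2,M]$. With $R_0^2=128bT^3$, the expected gap is at least
$$\frac34\,b(b-1)T\cdot\frac{\nu R^2}{256bT^3}\ge\frac{3MR^2}{2048T^2}\ge\frac{MR^2}{700T^2}.\qquad∎$$

### E.4 Proof of Corollary 7.2

For $\varepsilon\le\nu R^2/4096$, Theorem 7.1(a) forces $Q\ge\frac n{384}R\sqrt{\nu/\varepsilon}$. Together with Theorem 5.1, this proves (a).

For (b), a method with $T$ rounds uses at most $BT$ messages. The two parts of Theorem 7.1 then give the lower bound. For the upper bound, split each round of the method in Theorem 6.1 into groups of at most $B$ clients. A schedule with $T$ rounds and $Q$ messages becomes one with at most $T+Q/B$ rounds. ∎

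## F Proof of Proposition 8.1

Run the local solver with $\delta=\alpha/5$. Strong convexity gives $\|w-w^\star\|\le\frac15\|w^0-w^\star\|$. Hence $\|w-w^0\|\ge\frac45\|w^0-w^\star\|$, and (4) holds.

In Algorithm 1, the pair (smoothness, $\alpha$) is either $(L_i+\lambda,\lambda/2)$ or $(L_i+\lambda+\Lambda,\Lambda)$. Each local solve thus takes $O(\sqrt{1+L_i/\lambda})$ gradients. Each client receives $O(\log n)$ messages in expectation per outer iteration, and there are $O(R\sqrt{\lambda/\varepsilon})$ outer iterations. Multiplying these bounds proves the claim. ∎
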